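# How Many Options Should a Crowdsensing Worker Submit? Sharp Bounds for Large Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the heterogeneous crowdsensing model of Gao et al., each worker submits a menu of $L$ task bundles, and the platform spends its budget on teams of exactly $K$ workers. The menus are taken as given. We ask how a worker who cannot see the other workers should choose its menu. The *price* of a menu rule is the worst-case factor by which it lowers the best quality per unit cost. First, suppose that all bundles of a worker cost the same. For $K\ge37$ and $L(L-1)\le2(K-1)$, the optimal price of deterministic menus is exactly $1+(K-1)/L$. Second, longer menus soon stop helping. For $K\ge101$, arbitrary feasible bundles and any cost function, the optimal price of menus subexponential in the number of tasks is exactly $1+(K-1)/(1+2\sqrt{K-1})$. One random option per bundle size attains it. Third, suppose that a worker can perform any nonempty set of its reachable tasks, at a cost proportional to the $a$-th power of its size, where $0<a\le1$. The optimal price of subexponential menus is then of order $K^{a/(1+a)}$, and we find the leading constant as $K\to\infty$.

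**Index Terms**—Heterogeneous crowdsensing, worker recruitment, menu size, weighted coverage, simultaneous protocols.

## 1 Introduction

A crowdsensing platform pays mobile workers to collect data at many locations. Different workers reach different tasks, and a task sensed twice is worth only its better result. A good team therefore consists of workers whose bundles overlap little.

Gao et al. [1] model this by letting each worker submit $L$ options in advance. In every round the platform recruits $K$ workers and assigns one option to each. They learn the workers' qualities online and bound the regret against a team built from the submitted options.

However, a worker usually has far more than $L$ feasible bundles, and it must shortlist them without knowing what the others can cover. A poor shortlist loses quality in every round. This loss is linear in the budget, no learning algorithm can recover it, and the regret does not record it.

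In this paper, we measure this loss and design menus that minimize it. Our contributions are as follows.

- **Short menus.** For workers whose bundles all cost the same, the optimal price of $L$ deterministic options is exactly $1+(K-1)/L$, provided that $K\ge37$ and $L(L-1)\le2(K-1)$.
- **Saturation.** For arbitrary workers and $K\ge101$, the optimal price of subexponential menus, randomized or not, is exactly
$$\pi_K=1+\frac{K-1}{1+2\sqrt{K-1}}.$$
This is the first formula with $L$ replaced by $1+2\sqrt{K-1}$. The lower bound uses large bundles.
- **Economies of scale.** Suppose that every nonempty set of reachable tasks is feasible and the cost function is $x^a$, with $a\in(0,1]$ fixed. As $K\to\infty$, the optimal price of subexponential menus is
$$(1+o(1))\,(1+a)^{-\frac{1-a}{1+a}}\,(K/4)^{\frac a{1+a}}.$$

Our menus do not depend on the sensing qualities, and their guarantees hold for all quality distributions. The orders $K/L$ and $\sqrt K$ have precedents in simultaneous auctions [2], [3]. To our knowledge, the exact values and the dependence on the cost function are new.

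Section 2 gives the model. Sections 3, 4 and 5 prove the three results. Section 6 discusses related work, and Section 7 concludes.

## 2 System Model & Problem

### 2.1 System Overview

The platform announces the tasks, their weights, the cost function and the team size $K\ge2$. All workers then submit their menus simultaneously. From then on, only listed bundles can be assigned.

### 2.2 Model

There are $M$ tasks with weights $w_j\ge0$, and we write $w(S)=\sum_{j\in S}w_j$. There are at least $K$ workers. Worker $i$ has a nonempty family $\mathcal F_i$ of nonempty feasible bundles. As in [1], bundle $S$ costs $\varepsilon_if(|S|)$, where $\varepsilon_i>0$ and $f$ is positive and nondecreasing. A worker is *fixed-cost* if all its feasible bundles cost the same.

The quality $q_{i,j}\in[0,1]$ of worker $i$ on task $j$ has a distribution that depends only on $i$, and different workers are independent. A *team* $P=(S_i)_{i\in A}$ consists of $K$ workers with one bundle each. Its expected quality and its cost are
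$$u(P)=\sum_jw_j\,\mathbb E\max\{q_{i,j}:i\in A,\ j\in S_i\},\qquad c(P)=\sum_{i\in A}\varepsilon_if(|S_i|),$$
where $\max\emptyset=0$. Rescaling all weights or all costs changes none of our results, so we do not normalize them.

### 2.3 Problem

Let $\Lambda_{\rm all}$ be the maximum of $u(P)/c(P)$ over all teams. Let $\Lambda_{\rm menu}$ be the maximum over teams of listed bundles. With known distributions and budget $B$, the best total qualities are $B\Lambda_{\rm all}$ and $B\Lambda_{\rm menu}$, up to additive terms bounded independently of $B$.

A *menu rule* selects a nonempty subfamily of $\mathcal F_i$. It may use the announced data and the worker's own identity, family, cost parameter and quality distribution. A randomized rule may also use private and shared coins. The *price* of a rule is
$$\sup\ \Lambda_{\rm all}\big/\mathbb E[\Lambda_{\rm menu}],$$
taken over all instances of the class considered with team size $K$ and $\Lambda_{\rm all}>0$. A rule is *subexponential* if, for fixed $K$, it lists at most $e^{o(M)}$ bundles.

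## 3 Algorithm Design

This section treats fixed-cost workers and short deterministic menus.

### 3.1 Basic Solution

Listing the $L$ heaviest bundles is unsafe, because they may be nearly identical. We instead give a diminishing reward for listing a task repeatedly. For a real parameter $k\ge1$, put
$$\lambda=\frac1{K-1+k},\qquad\alpha=k\lambda,\qquad g(p)=\min\Big\{\alpha,\frac\lambda p\Big\},\qquad h(p)=p\,g(p),$$
with $g(0)=\alpha$. If task $j$ occurs $n_j$ times in a list of $L$ bundles, the score of the list is
$$\Psi=\sum_jw_j\sum_{m=1}^{n_j}g(m/L).$$
For $k=L$, this is a multiple of the harmonic score of proportional approval voting [5], with tasks as voters and bundles as candidates.

### 3.2 Detailed Algorithm

**Algorithm 1** (menu selection by worker $i$)

1. Choose any $O_1,\dots,O_L\in\mathcal F_i$, allowing repetitions.
2. While replacing one entry by a member of $\mathcal F_i$ increases $\Psi$, make the replacement.
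3. Submit the bundles in the final list.

The algorithm terminates because there are finitely many lists. We make no claim about its running time.

### 3.3 Performance Analysis

The first lemma reduces quality to coverage.

**Lemma 1.** *Let $P=(S_i)_{i\in A}$ be a team and $P'=(O_i)_{i\in A}$ a random team of the same workers. If*
$$\mathbb E\,w\Big(\bigcup_{i\in A'}O_i\Big)\ge\beta\,w\Big(\bigcup_{i\in A'}S_i\Big)\quad\text{for all }A'\subseteq A,\tag{1}$$
*then $\mathbb E\,u(P')\ge\beta u(P)$.*

*Proof:* Draw one value $q_i$ from the quality distribution of each worker, independently of each other and of $P'$. By linearity over tasks,
$$u(P)=\mathbb E\int_0^1w\Big(\bigcup_{i:\,q_i>x}S_i\Big)\,dx.$$
The same identity holds for $P'$. Apply (1) inside the integral. ∎

Consider a lottery over $\mathcal F_i$ whose outcome contains task $j$ with probability $p_j$. Call it *$\sigma$-stable* if
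$$\sum_{j\in S}w_j(1-p_j)\,g(p_j+\sigma)\le\sum_{j\notin S}w_j\,h(p_j)\quad\text{for all }S\in\mathcal F_i.\tag{2}$$

**Lemma 2.** *The uniform lottery over the list of Algorithm 1 is $1/L$-stable. Moreover, every family has a $0$-stable lottery.*

*Proof:* Replacing $O_l$ by $S$ does not increase $\Psi$, so
$$\sum_{j\in S\setminus O_l}w_j\,g\Big(\frac{n_j+1}L\Big)\le\sum_{j\in O_l\setminus S}w_j\,g\Big(\frac{n_j}L\Big).$$
Averaging over $l$ gives (2) with $p_j=n_j/L$. For the second claim, keep $k$ fixed, let $L\to\infty$, and take a convergent subsequence of these lotteries. The limit is $0$-stable because $g$ is continuous. ∎

**Lemma 3.** *Assume that*
$$(K-1+k)(1-1/k)^{K-1}\le1.\tag{3}$$
*Let the workers of a team draw bundles $O_i$ independently from the lotteries of Lemma 2, all with the same $\sigma$. Put $I=\{0,1/L,\dots,1\}$ if $\sigma=1/L$, and $I=[0,1]$ if $\sigma=0$. Then (1) holds with*
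$$\beta=\min_{p\in I}\big[p+(1-p)\,g(p+\sigma)\big].$$

*Proof:* We first show that, for all $p\in I$ and $p_1,\dots,p_K\in[0,1]$,
$$1-\prod_{i=1}^K(1-p_i)-\sum_{i=1}^Kh(p_i)\ge0,\tag{4}$$
$$1-(1-p)\prod_{i=1}^{K-1}(1-p_i)-\sum_{i=1}^{K-1}h(p_i)+(1-p)\,g(p+\sigma)\ge\beta.\tag{5}$$

The function $h$ is linear on $[0,1/k]$ and equals $\lambda$ on $[1/k,1]$. Lowering any $p_i>1/k$ to $1/k$ therefore cannot increase the left sides. On $[0,1/k]$ they are affine in each $p_i$. We may thus assume that $m$ of the $p_i$ equal $1/k$ and the rest are zero. Both left sides are concave sequences in $m$, so only the extreme values of $m$ need checking.

In (4), $m=0$ gives zero. By (3), $m=K$ gives
$$(k-1)\lambda-(1-1/k)^K\ge(k-1)\lambda-(1-1/k)\lambda\ge0.$$

In (5), $m=0$ gives at least $\beta$ by definition, and $m=K-1$ gives
$$\alpha+(1-p)\big[g(p+\sigma)-(1-1/k)^{K-1}\big].$$
If $p<1$, then $p+\sigma\le1$, so $g(p+\sigma)\ge\lambda$ and the bracket is nonnegative by (3). Also $\alpha\ge g(\sigma)\ge\beta$. This proves (5).

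Now fix $A'$. Put $U=\bigcup_{i\in A'}S_i$ and $p_{ij}=\Pr[j\in O_i]$. Give each $j\in U$ an owner $o(j)\in A'$ with $j\in S_{o(j)}$. Apply (5) to each task in $U$, with $p=p_{o(j)j}$, and apply (4) to every other task, padding with zeros if $|A'|<K$. The weighted sum is
$$\mathbb E\,w\Big(\bigcup_{i\in A'}O_i\Big)\ge\beta w(U)+\sum_{i\in A'}\Big[\sum_{j\text{ not owned by }i}w_jh(p_{ij})-\sum_{j\text{ owned by }i}w_j(1-p_{ij})g(p_{ij}+\sigma)\Big].$$
The tasks owned by $i$ lie in $S_i$, so each bracket is nonnegative by (2). ∎

**Theorem 1.** *Consider fixed-cost workers and any $f$. Every deterministic rule with at most $L$ options has price at least $1+(K-1)/L$. Algorithm 1 with $k=L$ attains this price if $L(L-1)\le2(K-1)$ and (3) holds. For $K\ge37$, the first of these conditions implies the second.*

*Proof:* *Upper bound.* Here $\alpha=L/(K-1+L)$ and $g((n+1)/L)=\alpha/(n+1)$. For $p=n/L$,
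$$p+(1-p)\,g(p+1/L)-\alpha=\frac{n\,[\,n+1-\alpha(L+1)\,]}{L(n+1)}.$$
The condition $L(L-1)\le2(K-1)$ is equivalent to $\alpha(L+1)\le2$. Hence the right side is nonnegative for every integer $n\ge0$, and $\beta=\alpha$.

Apply Lemmas 3 and 1 to an optimal team. Some choice of listed bundles retains an $\alpha$ fraction of its quality at the same cost. The price is thus at most $1/\alpha=1+(K-1)/L$.

*Condition (3).* Its left side increases with $k=L$ and decreases with $K$. If $L\ge9$ and $K-1\ge L(L-1)/2$, it is at most
$$\tfrac12L(L+1)e^{-(L-1)/2}\le45e^{-4}<1.$$
If $L\le8$ and $K\ge37$, it is at most its value at $(K,L)=(37,9)$, which is covered by the previous case.

*Lower bound.* Let all weights, qualities and cost parameters equal 1. For an $(L+1)$-set $X\subseteq\{1,\dots,M\}$, suppose that the feasible bundles of worker $i<K$ are the singletons of $X$. The worker must omit one. Let $d_i(X)$ be the position in $X$ of the smallest omitted task.

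Color $X$ by $(d_1(X),\dots,d_{K-1}(X))$. By Ramsey's theorem, for large $M$ there is a set $H$ of $L+(L+1)(K-1)$ tasks whose $(L+1)$-subsets all have one color $(d_1,\dots,d_{K-1})$. Choose an $L$-set $Q\subset H$ that cuts the rest of $H$ into $L+1$ consecutive gaps of $K-1$ tasks each. Pick distinct tasks $x_i$, with $x_i$ in gap $d_i$.

Give worker $i<K$ the singletons of $Q\cup\{x_i\}$, so that it omits $x_i$. Give worker $K$ the single bundle $Q$. All teams cost the same. The best team covers $L+K-1$ tasks, whereas listed bundles cover only $Q$. ∎

For example, at $K=16$ both conditions hold for $L=1,\dots,5$. The optimal prices are $16$, $8.5$, $6$, $4.75$ and $4$.

## 4 Long and Randomized Menus

### 4.1 Problem Description

The formula of Theorem 1 suggests that about $K$ options should give a constant price. We show that this is false, even with randomization. We also drop the fixed-cost assumption.

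### 4.2 Basic Solution

Put $\rho=\sqrt{K-1}$ and $k=1+2\rho$, so that
$$\lambda=\frac1{(1+\rho)^2},\qquad\alpha=\frac{1+2\rho}{(1+\rho)^2}=2\sqrt\lambda-\lambda=\frac1{\pi_K}.$$
Each worker divides its feasible bundles into *levels* of equal cost. There is at most one level per bundle size.

Under the *randomized rule*, the worker uses private coins to submit one draw from a $0$-stable lottery of each level. Under the *deterministic rule*, it runs Algorithm 1 on each level.

### 4.3 Performance Analysis

We use a standard maximal inequality. If $X_1,\dots,X_m$ satisfy $\mathbb Ee^{tX_l}\le e^{t^2v/8}$ for all $t$, then
$$\mathbb E\max_lX_l\le\sqrt{v\ln m/2}.\tag{6}$$
By Hoeffding [6], the hypothesis holds for a centered sum of independent terms whose ranges have squared lengths summing to at most $v$. It also holds, with $v=s$, for a centered count of successes in $s$ draws without replacement.

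**Theorem 2.** *Let $f$ be any cost function.*

*(a) For $K\ge101$ and arbitrary workers, the randomized rule has price at most $\pi_K$. The deterministic rule with $L$ options per level guarantees $\Lambda_{\rm menu}\ge(1/\pi_K-4/L)\Lambda_{\rm all}$.*

*(b) For every $K\ge2$, every subexponential rule has price at least $\pi_K$. This holds even for fixed-cost workers with equal task weights and all qualities equal to 1.*

*Proof:* (a) Condition (3) reads $\rho^2\ln(1+\frac1{2\rho})\ge2\ln(1+\rho)$. The left side is at least $\rho/2-1/8$, which exceeds the right side for $\rho\ge10$.

If $g(p)=\alpha$, then $p+(1-p)g(p)\ge\alpha$. Otherwise,
$$p+(1-p)g(p)=p+\lambda/p-\lambda\ge2\sqrt\lambda-\lambda=\alpha.$$
Hence $\beta=\alpha$ for $\sigma=0$. The function $g$ is Lipschitz with constant $\lambda k^2<4$, so $\beta\ge\alpha-4/L$ for $\sigma=1/L$.

Replace each bundle of an optimal team by a draw from its own level. Under the randomized rule, this draw is the submitted option. The cost is unchanged, and Lemmas 3 and 1 give both claims.

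(b) Let $s$ be large, $n=\lceil\rho s\rceil$ and $M=n+(K-1)s$. Partition the tasks uniformly at random into a pool $Q$ of size $n$ and private sets $S_1,\dots,S_{K-1}$ of size $s$. Worker $i<K$ can perform any $s$-subset of $Q\cup S_i$. Worker $K$ can perform only $Q$. All weights, qualities and cost parameters equal 1. All teams cost the same, and the best one covers all $M$ tasks.

Condition on $Q\cup S_i$ and on all coins. This fixes the menu of worker $i$, while $S_i$ remains a uniform $s$-subset of $Q\cup S_i$. For each listed bundle $O$, the count $|O\cap S_i|$ is hypergeometric with mean $s^2/(n+s)$.

If menus have at most $L$ entries, (6) bounds the expected best coverage by listed bundles by
$$n+(K-1)\Big(\frac{s^2}{n+s}+\sqrt{s\ln L/2}\Big).$$
Divide by $M$ and let $s\to\infty$. Since $\ln L=o(s)$, the quotient tends to
$$\frac{\rho+\rho^2/(1+\rho)}{\rho+\rho^2}=\frac{1+2\rho}{(1+\rho)^2}=\frac1{\pi_K}.$$
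For each $s$, some partition does no better than the average, which proves (b). ∎

Thus, for fixed-cost workers and $K\ge101$, a single random option has the best worst-case guarantee of any subexponential menu.

The replacement in (a) never changes who is recruited. The same factors therefore hold for lotteries over teams under the minimum selection fractions of [1].

## 5 Economies of Scale

### 5.1 Extended Problem

In Theorem 2(b), a worker cannot enlarge its bundle, so $f$ plays no role. We now let $\mathcal F_i$ contain all nonempty subsets of a reachable set $T_i$. We take $f(x)=x^a$ for a fixed $a\in(0,1]$; the simulations of [1] use $a=1$. Define
$$\nu=\Big(\frac{4^a(1+a)^{1-a}}{K^a}\Big)^{1/(1+a)}.$$
Below, $K$ is large, and $o(1)$ refers to $K\to\infty$, uniformly over instances.

### 5.2 Extended Solution

Under the *prefix rule*, a worker sorts $T_i$ by decreasing weight and lists:

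- its prefixes of lengths $\lfloor(1+\delta)^m\rfloor$ for $m\ge0$, where $\delta=1/\ln K$;
- its first $K$ tasks as singletons.

A length beyond $|T_i|$ means all of $T_i$. The menu has $O(K+\ln K\ln M)$ entries.

### 5.3 Performance Analysis

Fix a worker and a feasible bundle $S$ of size $s$. Let $v_1\ge v_2\ge\cdots$ be the weights of the worker's reachable tasks, padded with zeros. Define
$$n=\lceil\nu Ks\rceil,\qquad W=v_1+\dots+v_n,\qquad p_r=\Big(\nu-\frac W{Ksv_r}\Big)^+,$$
with $p_r=0$ when $v_r=0$. The sequence $p_r$ is nonincreasing. It vanishes for $r\ge n$, since then $v_r\le W/n$. For every $r$,
$$\nu v_r\le v_rp_r+W/(Ks).\tag{7}$$
Put $\theta=(\ln K)/K$.

**Lemma 4.** *There is a random listed bundle $O$ with $\mathbb E|O|^a\le(1+o(1))s^a$ and the following property. Each reachable task of rank $r\le n$ lies in $O$ with probability at least $\theta$, and with probability at least $\theta+p_r$ if it belongs to $S$.*

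*Proof:* If $s\le\ln K$, then $n\le K$, and the required probabilities sum to at most $n\theta+s\nu=o(1)$. A lottery over the listed singletons suffices.

If $s>\ln K$, draw $t\in\{0,\dots,n\}$ with $\Pr[t\ge r]=\theta+p_r$ for $1\le r\le n$. Let $O$ be the prefix for the smallest listed length that is at least $\max\{t,1\}$. It has the required probabilities, and $|O|^a\le(1+\delta)t^a+1$. With $y(x)=ax^{a-1}$,
$$\mathbb E\,t^a=\theta n^a+J,\qquad J=\int_0^np_{\lceil x\rceil}\,y(x)\,dx.$$
Both $1$ and $\theta n^a=O(K^{-1/2}\ln K)\,s^a$ are $o(s^a)$. It remains to show that $J\le s^a$.

This is trivial if $W=0$. Otherwise put $z(x)=Ksv_{\lceil x\rceil}/W$, so that $\int_0^nz=Ks$. Let $x_0=(1+a)\nu Ks/4$ and $y_0=y(x_0)$. For $z>0$ we have $y/z+\nu^2y_0z/4\ge\nu\sqrt{yy_0}$. Therefore, for all $x\in(0,n]$,
$$p_{\lceil x\rceil}\,y\le\tfrac14\nu^2y_0z+\nu\big(y-\sqrt{yy_0}\big)^+.$$
The last term vanishes for $x>x_0$. Integration gives
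$$J\le\nu x_0^a\Big(\frac a{1+a}+1-\frac{2a}{1+a}\Big)=\frac{\nu x_0^a}{1+a}=s^a,$$
where the last equality is the definition of $\nu$. ∎

**Theorem 3.** *In the setting of Section 5.1, the prefix rule has price at most $(1+o(1))/\nu$. Every subexponential rule, randomized or not, has price at least $(1-o(1))/\nu$.*

*Proof:* *Upper bound.* Apply Lemma 4 independently to each member of an optimal team. The expected cost grows by a factor of at most $1+o(1)$. Write $n_i$ and $W_i$ for the parameters of worker $i$.

Fix $A'$ and assign owners as in Lemma 3. Let $\bar p_j$ be the owner's value $p_r$ at task $j$, or zero if $j$ has no owner. Let $m_j$ count the workers $i\in A'$ that rank $j$ among their first $n_i$ tasks.

Task $j$ is missed with probability at most $(1-\bar p_j)(1-\theta)^{m_j}$. By concavity, $1-(1-\theta)^m\ge(1-1/K)\,m/K$ for $0\le m\le K$. Since $\bar p_j\le\nu$, task $j$ is covered with probability at least
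$$(1-\nu)(1-1/K)\,(\bar p_j+m_j/K).$$
Moreover, $\sum_jw_jm_j=\sum_{i\in A'}W_i$. Summing (7) over the at most $|S_i|$ tasks owned by each worker gives
$$\sum_jw_j(\bar p_j+m_j/K)\ge\nu\,w\Big(\bigcup_{i\in A'}S_i\Big).$$
Hence (1) holds with $\beta=(1-o(1))\nu$. The menus are deterministic, so the random team $P'$ satisfies $\mathbb E\,u(P')\le\Lambda_{\rm menu}\,\mathbb E\,c(P')$. Lemma 1 completes the upper bound.

*Lower bound.* Put
$$\tau=\Big(\frac4{(1+a)^2K}\Big)^{\frac1{1+a}},\qquad\gamma=\frac{(1+a)\tau}2,\qquad F=aK\tau^a,\qquad\Lambda_0=\frac{\gamma^2}a.$$
Then $\Lambda_0F=\tau$ and $(1+a)\tau^a=\nu$.

Take a large integer $n$, and let $b_r=\min\{1,\gamma(r/n)^{-(1-a)/2}\}$ for $1\le r\le n$. For each $r$, create a block of $K$ tasks of weight $b_r/n$. A uniform random permutation makes one of them *common* and reserves one for each worker $i<K$. In block $r$, worker $i$ reaches only its reserved task with probability $b_r$, and only the common task otherwise. All these choices are independent.

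Workers $i<K$ have $\varepsilon_i=n^{-a}$. Worker $K$ has $\varepsilon_K=F$ and reaches only one extra task, of weight zero. All qualities equal 1, and $M=Kn+1$.

Comparison with integrals gives, for every set $R$ of blocks,
$$\frac1n\sum_{r=1}^nb_r\le\tau,\qquad\frac1n\sum_{r\in R}b_r^2\le\Lambda_0\Big(\frac{|R|}n\Big)^a.\tag{8}$$

The task that a worker sees in a block is uniform in that block, whether or not it is reserved. Conditioning on $T_i$ and the coins therefore leaves the reservation indicators independent, with probabilities $b_r$. By (8), the expected reserved weight in any listed bundle is at most $\Lambda_0$ times its cost.

Let $Z_i\ge0$ be the largest excess of reserved weight over its expectation among the at most $L$ bundles listed by worker $i$. By (6), $\mathbb EZ_i\le\sqrt{\ln(L+1)/(2n)}$, which tends to zero as $n\to\infty$. The common tasks weigh at most $\tau=\Lambda_0F$ in total. Every listed team therefore satisfies
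$$u(P)\le\Lambda_0c(P)+\sum_iZ_i,\qquad c(P)\ge F.$$
Hence $\limsup_{n\to\infty}\mathbb E\Lambda_{\rm menu}\le\Lambda_0$.

Now let each worker $i<K$ perform exactly the reserved tasks that it reaches. As $n\to\infty$, their weight converges in probability to
$$\int_0^1\min\{1,\gamma^2x^{a-1}\}\,dx=(1-o(1))\Lambda_0,$$
where we used $\gamma\to0$ as $K\to\infty$. By (8), the worker's cost converges in probability to at most $\tau^a$. The limiting team cost is thus at most $F+(K-1)\tau^a\le K\nu$, and
$$\liminf_{n\to\infty}\mathbb E\Lambda_{\rm all}\ge(1-o(1))\Lambda_0/\nu.$$
The price is at least the ratio of these two expectations. ∎

A shorter menu loses only a constant factor more. List just the prefixes of lengths $1,2,4,\dots$, and use the second case of Lemma 4 for every $s$. Then $\mathbb E|O|^a\le(3+o(1))s^a$. Thus at most $\log_2M+2$ options give price at most $(3+o(1))/\nu$.

## 6 Related Work

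Gao et al. [1] introduce the recruitment model, and Sawwan and Wu [7] study a variant that rewards diversity. Both treat the options as input.

The closest work concerns simultaneous auctions. With $K$ fixed-cost workers and equal weights and qualities, our objective is the welfare of bidders with binary XOS valuations. Dobzinski, Nisan and Oren [2] study such markets under limited communication. For bidders who want one item, they obtain deterministic bounds of order $K/L$, up to logarithms, and a randomized $O(\sqrt K)$ bound. For XOS bidders they prove bounds polynomial in the number of items, and Assadi [3] strengthens the lower bounds.

The idea of hiding a private bundle among shared tasks comes from these papers. The order $\sqrt K$ in the unweighted fixed-cost case should be regarded as implicit in them. Their lower bounds allow arbitrary messages. Ours concern menus, for which they give exact values and the effect of costs.

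For two bidders, Braverman, Mao and Weinberg [4] summarize a valuation by a few sets that maximize a concave quadratic function of their marginals. Algorithm 1 follows this idea with a truncated logarithmic score. The averaging of swaps in Lemma 2 is the standard argument for proportional approval voting [5]. The new step is Lemma 3, which matches our lower bounds exactly in the stated ranges.

## 7 Conclusion & Future Work

For large teams of fixed-cost workers, $L$ deterministic options have optimal price exactly $1+(K-1)/L$ until $L$ is about $\sqrt{2K}$. For arbitrary workers and $K\ge101$, the best subexponential menus have price exactly $\pi_K\approx\sqrt K/2$. If all nonempty subsets of reachable tasks are feasible and $f(x)=x^a$ with $0<a\le1$, the exponent becomes $a/(1+a)$.

Three cases remain open:

- For deterministic fixed-cost menus beyond the range of Theorem 1 but with $L=O(\sqrt K)$, our bounds can differ by a factor of up to $\sqrt2+o(1)$.
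- We have not determined the optimal price of subexponential menus for $K\le100$.
- The lower bounds of Theorems 2 and 3 need large bundles, so they do not settle the value of long menus when bundle sizes are bounded.
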